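# When Are Permanent Trajectories the Worst Case on a Lie Group?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Around a permanent trajectory, an invariant controller-observer on a Lie group has a time-invariant linearization, so stability is decided by eigenvalues. This paper asks when that test also decides stability around the other trajectories. We consider fully actuated kinematics and constant gains. A group is called conclusive if a uniform margin around all permanent trajectories forces local exponential stability around every trajectory with bounded velocity. We give a necessary and sufficient algebraic condition, and solve it for all semidirect products of a compact group with a vector space: exactly thirteen non-abelian Lie algebras qualify. In particular $SO(n)$ and $SE(n)$ are conclusive if and only if $n\le4$, while $SU(3)$, $SE(2)\times\mathbb R$ and $SE_2(3)$ are not. The main step is the classification of the spaces of skew-symmetric matrices with the corresponding linear property.

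## 1. Introduction

Stability of every frozen matrix does not in general imply stability of a linear time-varying system. Families for which it does are valuable, because an eigenvalue computation then covers all time variations. Deciding whether a family is of this kind is a problem of Aizerman type.

Invariant systems on Lie groups come with natural frozen systems. These are the linearizations around *permanent trajectories*, introduced by Bonnabel, Martin and Rouchon (2009). Bonnabel, Martin, Rouchon and Salaün (2010) proved a local separation principle around such trajectories, and proposed them as motion primitives to be concatenated. We ask whether constant gains that work around every primitive, with a uniform margin, still work around the concatenations. The answer depends only on the group. It is yes for one or two rigid bodies in space, and no for three. It is yes for one planar body, and no for two.

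Convergence around arbitrary trajectories is known for particular designs, such as gradient-like observers (Lageman et al., 2010) and Riccati gains under observability conditions (Barrau and Bonnabel, 2017). Our question concerns every gain that passes the test. The closest classification is that of Agrachev and Liberzon (2001), as formulated by Agrachev and Motta (2023): constant signals are the worst case for every compact subset of a matrix Lie algebra exactly when it contains no copy of $\mathfrak{sl}_2(\mathbb R)$. It does not apply here, since an arbitrary gain and the adjoint matrices typically generate all matrices. The sufficiency half of our linear theorem is an analogue of the exactness of the scaling bound for the structured singular value with few blocks (Packard and Doyle, 1993). To our knowledge the necessity half and the classification of groups are new.

In Section 2 we solve the linear problem for every space of skew-symmetric inputs, and deduce a criterion for general inputs. In Section 3 we obtain a separation principle around all trajectories with bounded velocity, together with its converse. Section 4 gives an explicit counterexample of the smallest possible dimension. In Section 5 we list the conclusive motion groups.

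## 2. The linear problem

Let $\mathcal U$ be a linear space of real matrices acting on $V=\mathbb R^n$. For an arbitrary real matrix $M$, consider
$$\dot\zeta=(M+u(t))\zeta,\qquad u(t)\in\mathcal U,$$
and set
$$\alpha(M):=\sup_{u\in\mathcal U}\ \max\operatorname{Re}\operatorname{spec}(M+u).$$
Let $\Sigma(M)$ be the set of finite products of matrices $e^{t(M+u)}$ with $t>0$ and $u\in\mathcal U$.

**Definition 1.** The matrix $M$ is *destabilizable* if some element of $\Sigma(M)$ has spectral radius greater than 1. This means that some periodic piecewise constant input produces exponential growth. The space $\mathcal U$ is *conclusive* if no $M$ with $\alpha(M)<0$ is destabilizable.

Let $\mathfrak h$ be the Lie algebra generated by $\mathcal U$, and $H$ the corresponding connected matrix group. The *compression* of a matrix to a subspace is its restriction followed by orthogonal projection. We use two standard facts.

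**(F1)** The closure of $\Sigma(M)$ contains $H$. It also contains $\exp t(\theta M+(1-\theta)k^{-1}Mk+w)$ for $t>0$, $\theta\in[0,1]$, $k\in H$ and $w\in\mathfrak h$.

Indeed $e^u=\lim_{t\to0}e^{t(M+u/t)}$, these matrices generate $H$, and Trotter's formula gives the rest. Hence $M$ is destabilizable if one of these averaged matrices has an eigenvalue with positive real part.

**(F2)** If $A$ is skew, every eigenvalue of the compression of $B$ to $\ker A$ is a limit of eigenvalues of $B+RA$ as $R\to\infty$.

Indeed $R^{-\operatorname{rank}A}\det(s-B-RA)$ tends to a non-zero multiple of the characteristic polynomial of the compression. This effect of fast rotations is used for stabilization by Crauel et al. (2007).

**Definition 2.** A non-zero space $\mathcal U$ of skew matrices is *spherical* if one of the following holds.

- **(S1)** $\mathcal Ux=x^\perp$ for some $x\ne0$.
- **(S2)** $V=V_1\oplus V_2$, where the $V_i$ are orthogonal, invariant and of dimension at least 2, and $\mathcal U(x_1+x_2)=\{x_1,x_2\}^\perp$ for some non-zero $x_i\in V_i$.

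These are maximal rank conditions, so they hold on a dense set as soon as they hold at one point. When $\mathcal U=\mathfrak h$, they say that $H$ is transitive on the unit sphere of $V$, or on the product of the unit spheres of $V_1$ and $V_2$. This is because an isometric action with an open orbit in a connected manifold is transitive.

**Theorem 1.** *A non-zero space of skew matrices is conclusive if and only if it is spherical. In that case, if $\alpha(M)<0$, there is an inner product for which $\mathcal U$ is skew and $\langle x,Mx\rangle<0$ for all $x\neq0$.*

### 2.1 Spherical spaces are conclusive

Let $\alpha:=\alpha(M)<0$. It suffices to construct the inner product.

Under (S1), a dense set of unit vectors satisfies $Mx-\langle x,Mx\rangle x\in\mathcal Ux$. Then $\langle x,Mx\rangle$ is an eigenvalue of some $M+u$, so it is at most $\alpha$. The original inner product works.

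Under (S2), call a pair of unit vectors $e_i\in V_i$ *good* if $\mathcal U(e_1+e_2)=\{e_1,e_2\}^\perp$. Good pairs are dense. If $(e_1,f)$ is good for one $f$, it is good for a dense set of $f$. Replacing $e_1+e_2$ by $r_1e_1+r_2e_2$ with $r_1r_2\ne0$ does not change the equality.

*Step 1: $\langle e,Me\rangle\le\alpha$ for every unit vector $e$ in $V_1$ or $V_2$.* By symmetry and density, assume that $e\in V_1$ belongs to a good pair. Put $\mu=\langle e,Me\rangle$, and choose $u_0\in\mathcal U$ with
$$(M+u_0)e=\mu e+b,\qquad b\in V_2.$$
Take good pairs $(e,f_j)$ with $f_j\to f\perp b$. Choose $u_j\in\mathcal U$ with $u_j(e+f_j)=b_j:=b-\langle b,f_j\rangle f_j$. Then $u_je=0$ and $b_j\perp\ker u_j$.

The compressions $A_j$ of $M+u_0$ to $\ker u_j$ are bounded, and $|A_je-\mu e|\le|b-b_j|\to0$. Hence $\det(\mu-A_j)\to0$. By (F2) the eigenvalues of $A_j$ have real part at most $\alpha$, so $\mu\le\alpha$.

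*Step 2: the forms $q_i(x):=\langle x_i,Mx\rangle$ are not both non-negative at any $x=x_1+x_2\ne0$.* Suppose they are. By Step 1, $x=r_1e_1+r_2e_2$ with $r_i>0$ and $e_i\in V_i$ unit vectors. The matrix $\Lambda=(\langle e_i,Me_j\rangle)$ has negative diagonal, and $\Lambda r\ge0$ componentwise. So its off-diagonal entries are positive, $\det\Lambda\le0$, and its largest eigenvalue is non-negative.

Move $(e_1,e_2)$ slightly to a good pair. Then $\Lambda$ has a real eigenvalue $\mu>\alpha$ with a positive eigenvector $r'$. For $x'=r_1'e_1+r_2'e_2$ we get
$$Mx'-\mu x'\in\{e_1,e_2\}^\perp=\mathcal Ux'.$$
So $\mu$ is an eigenvalue of some $M+u$, a contradiction.

*Step 3.* Yuan (1990) proved that if two real quadratic forms satisfy $\max(f_1,f_2)\ge0$ everywhere, then some convex combination of them is positive semidefinite. By Step 2 this applies to $f_i=-q_i-\epsilon|x|^2$ for small $\epsilon>0$. Thus $\theta q_1+(1-\theta)q_2$ is negative definite for some $\theta\in[0,1]$. Since $q_1$ vanishes on $V_2$ and $q_2$ vanishes on $V_1$, we have $0<\theta<1$. The form $\theta|x_1|^2+(1-\theta)|x_2|^2$ defines the required inner product.

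### 2.2 A test satisfied by conclusive spaces

In this subsection and the next, $\mathcal U$ is non-zero, skew and conclusive. Call $x$ *regular* if $\dim\mathcal Ux$ is maximal. Regular points form a dense open set, on which $\mathcal Ux$ depends smoothly on $x$.

The next lemma says that if a drift can be balanced by alternating between two points of an orbit, then a constant input must cancel it in the plane of these points.

**Lemma 1.** *Let $|v|=1$, $k\in H$, $y=kv$ and $E=\operatorname{span}(v,y)$. Let $S$ be skew, $\theta\in[0,1]$ and $\frac12<c<1$. Assume*
$$\theta Sv+(1-\theta)k^{-1}Sy\in\mathfrak hv,\qquad \theta+(1-\theta)\langle v,y\rangle^2>c.$$
*Assume also that all points of $\Gamma:=\{x\in E\setminus\{0\}:\langle x,v\rangle^2\ge c|x|^2\}$ are regular. Then $Sx\in\mathcal Ux$ for some $x\in\Gamma$.*

*Proof.* Let $\Pi$ be the orthogonal projector on $E^\perp$, and put $Q_j=vv^T-cI-j\Pi$. Write $\bar X=\theta X+(1-\theta)k^{-1}Xk$. By assumption $(\bar S+w)v=0$ for some $w\in\mathfrak h$, and $\langle v,\bar Q_jv\rangle>0$. So the symmetric compression of $\bar Q_j$ to $\ker(\bar S+w)$ has a positive eigenvalue.

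By (F2), there is $0<\delta_j\le j^{-2}$ such that $\bar S+w+\delta_j\bar Q_j$ has an eigenvalue with positive real part. By (F1), $M_j:=S+\delta_jQ_j$ is destabilizable, so $\alpha(M_j)\ge0$. Hence there are $u_j\in\mathcal U$ and unit vectors $z_j\in\mathbb C^n$ with
$$(M_j+u_j)z_j=(\sigma_j+i\omega_j)z_j,\qquad \sigma_j=\delta_j\,z_j^*Q_jz_j\ge-\delta_j/j.$$
It follows that $|v^Tz_j|^2\ge c+j|\Pi z_j|^2-1/j$. Along a subsequence, $z_j\to z\in E\otimes\mathbb C$ with $|v^Tz|^2\ge c$.

Since $\delta_jQ_j\to0$, we have $(S+u_j-i\omega_j)z_j\to0$. Multiplying by $z_j^T$ and using skewness gives $\omega_jz_j^Tz_j\to0$. But $|z^Tz|\ge2c-1>0$. Therefore $\omega_j\to0$ and $(S+u_j)z_j\to0$.

The real or the imaginary part $x$ of $z$ lies in $\Gamma$. The corresponding parts $x_j\to x$ satisfy $\operatorname{dist}(Sx_j,\mathcal Ux_j)\to0$. As $x$ is regular, $Sx\in\mathcal Ux$. ∎

Taking $k=I$, $\theta=1$ and $S\in\mathfrak h$ shows that $\mathcal Uv=\mathfrak hv$ at every regular $v$. So $\mathcal U$ is spherical if $\mathfrak h$ is. Moreover $\mathfrak h$ is conclusive, by (F1) and the inclusion $\mathcal U\subset\mathfrak h$. We may therefore assume $\mathcal U=\mathfrak h$.

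Put $N_x=(\mathbb Rx+\mathfrak hx)^\perp$, and let $\pi_x$ be the orthogonal projector on $N_x$. Notice that $N_{kx}=kN_x$ for $k\in H$.

**Lemma 2.** *Let $v$ be a regular unit vector and $y=kv\ne\pm v$ with $k\in H$. Let $z\perp v,y$, and put $m:=k^{-1}\pi_yz$. There are $t_j\to0$ and $\epsilon_j>0$ such that*
$$\frac{t_j}{\epsilon_j}\,\pi_{v+t_jy}\,z\longrightarrow m.$$

*Proof.* Take $f\in\operatorname{span}(v,y)$ with $\langle f,v\rangle=0$ and $\langle f,y\rangle=1$. Then $S_0=zf^T-fz^T$ satisfies $S_0v=0$ and $S_0y=z$. For $p\in N_v$ put $W_p=pv^T-vp^T$, so that $W_pv=p$.

For small $\epsilon>0$, the linear equation
$$p=m-\epsilon\,k^{-1}\pi_yW_py$$
has a solution $p\in N_v$, which tends to $m$ as $\epsilon\to0$. Put $S=S_0-\epsilon W_p$. The vector $Sv+\epsilon k^{-1}Sy$ is orthogonal to $v$ and to $N_v$, so it lies in $\mathfrak hv$.

Lemma 1 applies with $\theta=1/(1+\epsilon)$, for any $c$ close to 1 and then any small enough $\epsilon$. It gives $x=v+ty$ with $\pi_xSx=0$, that is, $t\,\pi_xz=\epsilon\,\pi_xW_px$. As $c\to1$ and $\epsilon\to0$, we have $t\to0$ and $\pi_xW_px\to m$. ∎

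### 2.3 Conclusive spaces are spherical

Fix a regular unit vector $v$, and put $T=\mathfrak hv\neq0$ and $N=N_v$. If $N=0$, then (S1) holds. Assume $N\ne0$.

For $\nu\in N$ and $u,u'\in\mathfrak h$, the identity $\langle\nu,[u,u']v\rangle=0$ gives
$$\langle u\nu,u'v\rangle=\langle u'\nu,uv\rangle .$$
So whenever $\mathfrak h\nu\subset T$, the formula $B_\nu(uv):=u\nu$ defines a symmetric operator on $T$. The inclusion is automatic if $\dim N=1$, since $u\nu\perp v,\nu$.

**Step 1: if $\dim N\ge2$, every $B_\nu$ is defined and scalar.**

Fix $\nu\in N\setminus\{0\}$ and $u\in\mathfrak h$ with $uv\ne0$. For small $s\ne0$ put $k=e^{su}$ and $y=kv$. The projector $\Pi_s$ on $\{v,y\}^\perp$ tends to the projector $\Pi_0$ on $\{v,uv\}^\perp$. Hence $\Pi_s$ is injective on $N$.

We claim that $\Pi_sk\nu\in\mathbb R\,\Pi_s\nu$. Otherwise $z\mapsto\langle z,k\nu\rangle$ is non-zero on $\{v,y,\nu\}^\perp$. So is $z\mapsto\pi_vz$, because $\dim\Pi_sN\ge2$. Choose $z$ in this space at which both are non-zero. Lemma 2 forces $m\in\mathbb R\,\pi_vz$, so $m\perp\nu$. But $\langle m,\nu\rangle=\langle z,k\nu\rangle\ne0$. This proves the claim.

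Thus $\Pi_s(k\nu-\nu)/s\in\mathbb R\,\Pi_s\nu$, and in the limit $\Pi_0u\nu\in\mathbb R\nu$. Since $u\nu\perp\nu,v$, we get $u\nu\in\mathbb R\,uv$. The elements $u$ with $uv\ne0$ span $\mathfrak h$, so $B_\nu$ is defined. Every non-zero vector of $T$ is an eigenvector, so $B_\nu$ is scalar.

**Step 2: the $B_\nu$ cannot all be scalar.**

Suppose $B_\nu=\kappa(\nu)I$ for all $\nu\in N$. The vectors $\nu-\kappa(\nu)v$ form a space $V_0$ of dimension $\dim N$, which is killed by $\mathfrak h$. The invariant space $V_0^\perp$ has dimension $\dim T+1$. The normalized projection $v'$ of $v$ on it satisfies $\mathfrak hv'=T$. So $v'$ is regular, $H$ is transitive on the unit sphere of $V_0^\perp$, and $kv'=-v'$ for some $k\in H$.

Take $f\in V_0\setminus\{0\}$ and $S=fv'^T-v'f^T$. Then $Sv'+k^{-1}Skv'=0$. Lemma 1 with $\theta=\frac12$ gives $f=Sv'\in\mathfrak hv'$, which is false.

**Step 3: the remaining case gives (S2).**

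We now have $N=\mathbb R\nu$ with $|\nu|=1$, and $B:=B_\nu$ is not scalar. Let $T_i$ be its eigenspaces and $\kappa_i$ its eigenvalues. A subscript $T$ denotes the projection of a vector, or the compression of a matrix, to $T$.

Extend $\nu$ near $v$ to a smooth unit field $\nu(x)\in N_x$. Its derivative at $v$ equals $B$ on $T$, because $\nu(e^{su}v)=e^{su}\nu$. The derivative also preserves $T^\perp=\operatorname{span}(v,\nu)$, because $\mathfrak hx=T$ for $x\in T^\perp$ near $v$. Therefore
$$\langle z,\nu(v+ty)\rangle=t\langle z,By_T\rangle+O(t^2)\qquad(z\in T,\ y\in V).\tag{1}$$

Suppose $\tau=uv\neq0$ is not an eigenvector of $B$. Put $k=e^{su}$ and $y=kv$. For small $s\ne0$, the vectors $y_T$ and $By_T$ are independent. We claim that $(k\nu)_T$ lies in their span. Otherwise some $z\in T$ satisfies
$$\langle z,y\rangle=0,\qquad\langle z,By_T\rangle=1,\qquad\langle z,k\nu\rangle=-1 .$$
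Then $m=-\nu$ in Lemma 2, whereas (1) gives $\langle t\,\pi_{v+ty}z,\nu\rangle=t^2+O(t^3)\ge0$ for small $t$. This contradiction proves the claim.

Since $(k\nu)_T-By_T=\frac{s^2}{2}[u_T,B]\tau+O(s^3)$, letting $s\to0$ gives
$$[u_T,B]\tau\in\operatorname{span}(\tau,B\tau).\tag{2}$$

The expression
$$[u_T,B]\,u'v=(uu'\nu)_T-B(uu'v)_T$$
is symmetric in $u,u'$, because $[u,u']\nu=B[u,u']v$. The operator $[u_T,B]$ is also symmetric. Hence
$$\Phi(uv,\tau',\tau''):=\langle[u_T,B]\tau',\tau''\rangle$$
is a well-defined, totally symmetric trilinear form on $T$. It vanishes when its last two arguments, and therefore any two, lie in the same $T_i$.

Take $\tau=\tau_i+\tau_j$ with non-zero $\tau_i\in T_i$, $\tau_j\in T_j$ and $i\neq j$. By (2), the vector representing $\Phi(\tau,\tau,\cdot)=2\Phi(\tau_i,\tau_j,\cdot)$ lies in $\operatorname{span}(\tau_i,\tau_j)$. It is also orthogonal to $T_i$ and $T_j$, so it is zero. Thus $\Phi=0$, and every $u_T$ commutes with $B$.

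The end of the proof follows the classical description of hypersurfaces of a sphere with parallel second fundamental form (Lawson, 1969). For $\sigma\in T$,
$$u\sigma=u_T\sigma-\langle\sigma,uv\rangle v-\langle\sigma,Buv\rangle\nu.\tag{3}$$
If $uv=\tau_i$ and $u'v=\tau_j$, this gives
$$[u,u']_T-[u_T,u'_T]=(1+\kappa_i\kappa_j)(\tau_j\tau_i^T-\tau_i\tau_j^T).$$
The left side commutes with $B$, so $\kappa_i\kappa_j=-1$ for $i\ne j$. Hence $B$ has exactly two eigenvalues, and the vectors $f_i=v+\kappa_i\nu$ are orthogonal.

We have $uf_i=(I+\kappa_iB)uv\in T_i$. Together with (3), this shows that $V_i:=\mathbb Rf_i\oplus T_i$ is invariant. Finally $v=f_1/|f_1|^2+f_2/|f_2|^2$ and $\mathfrak hv=\{f_1,f_2\}^\perp$. This is (S2), and Theorem 1 is proved. ∎

### 2.4 Inputs that are not skew

If some $u\in\mathcal U$ has an eigenvalue off the imaginary axis, then $\alpha\equiv+\infty$ and the question is empty. We exclude this case. A quotient $V'/V''$ of $\mathcal U$-invariant subspaces is called *orthogonal* if $\mathcal U$ acts on it by skew operators for some inner product.

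**Theorem 2.** *Assume every element of $\mathcal U$ has imaginary spectrum. Then $\mathcal U$ is conclusive if and only if both of the following hold.*

**(a)** *On every orthogonal quotient $V'/V''$, the action of $\mathcal U$ is zero or spherical.*

**(b)** *Every $M$ with $\alpha(M)<\infty$ preserves a chain $0=V_0\subset\dots\subset V_m=V$ of $\mathcal U$-invariant subspaces whose successive quotients are orthogonal.*

*In that case, if $\alpha(M)<0$ and $\Omega\subset\mathcal U$ is compact, the matrices $M+u$, $u\in\Omega$, have a common strict quadratic Lyapunov function.*

*Proof.* Assume (a) and (b), and let $\alpha(M)<0$. Each quotient of the chain has a strict quadratic Lyapunov function valid for all $u$. It is given by Theorem 1, or by Lyapunov's theorem if the action is zero. The off-diagonal blocks are bounded on $\Omega$, so a suitably weighted sum works on $V$. In particular $\mathcal U$ is conclusive.

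If (a) fails, Theorem 1 gives a destabilizable $M_0$ on $V'/V''$ with $\alpha(M_0)<0$. In a basis adapted to $V''\subset V'\subset V$, take $M=\operatorname{diag}(-I,M_0,-I)$. Then $\alpha(M)<0$ and $M$ is destabilizable.

Finally let $\mathcal U$ be conclusive and $\alpha(M)<\infty$. Subtracting a multiple of $I$, we may assume $\alpha(M)<0$. Take a maximal chain invariant under $M$ and $\mathcal U$. On each quotient, $\Sigma(M)$ induces an irreducible semigroup $\Sigma$ whose spectral radii are at most 1.

A standard argument shows that $\Sigma$ is bounded (Radjavi and Rosenthal, 2000). The kernel of the form $\operatorname{tr}(ab)$ on the algebra spanned by $\Sigma$ is a nil ideal, so it is zero by irreducibility. Since $|\operatorname{tr}(ab)|\le n$ on $\Sigma\times\Sigma$, boundedness follows. By (F1), $H$ is then bounded on the quotient, so it preserves an inner product. ∎

## 3. A separation principle around all trajectories

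Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$, acting smoothly on $\mathbb R^p$. Consider the invariant system
$$\dot x=xu,\qquad y=x\cdot y_0,\qquad u\in\mathfrak g,$$
and a reference $\dot x_r=x_ru_r$. The reference is permanent when $u_r$ is constant. We use the invariant controller-observer of Bonnabel et al. (2010), with constant gains:
$$u=u_r-K\log(x_r^{-1}\hat x),\qquad \dot{\hat x}=\hat x\bigl(u+L(\hat x^{-1}\cdot y-y_0)\bigr).$$

Put $\xi=\log(x_r^{-1}x)$ and $e=\log(x^{-1}\hat x)$, and let $C$ be the differential of $x\mapsto x\cdot y_0$ at the identity. The vector field $\eta\mapsto\eta u_r-u_r\eta$ equals $-\operatorname{ad}_{u_r}$ in logarithmic coordinates. Hence
$$\begin{aligned}\dot\xi&=-(K+\operatorname{ad}_{u_r})\xi-Ke+\rho_1(\xi,e),\\ \dot e&=-(LC+\operatorname{ad}_{u_r})e+\rho_2(\xi,e),\end{aligned}\tag{4}$$
where the $\rho_i$ are of second order and do not depend on $u_r$.

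**Definition 3.** The gains have *permanent margin* $\gamma>0$ if, for every constant $u_r\in\mathfrak g$, all eigenvalues of the linear part of (4) have real part at most $-\gamma$. The algebra $\mathfrak g$, or the group $G$, is *conclusive* if the space $\operatorname{ad}\mathfrak g$ is.

Gains with a permanent margin exist if and only if $C$ is injective and $\mathfrak g$ is of *type R*, meaning that every $\operatorname{ad}_u$ has imaginary spectrum. For necessity take $u_r=0$, and then $u_r$ large. For sufficiency take $K=LC=I$.

**Theorem 3.** *Let $C$ be injective and $\mathfrak g$ of type R.*

*(i) Suppose $\mathfrak g$ is conclusive and the gains have permanent margin $\gamma$. For every $R>0$ and $0<\gamma'<\gamma$, there are $c,\delta>0$ such that*
$$|(\xi,e)(t)|\le c\,\exp(-\gamma't)\,|(\xi,e)(0)|$$
*for every measurable reference velocity with $|u_r|\le R$, whenever $|(\xi,e)(0)|\le\delta$. If $G$ is compact, $c$ and $\delta$ do not depend on $R$.*

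*(ii) Suppose $\mathfrak g$ is not conclusive. Then some gains with a positive permanent margin make the closed loop unstable around a concatenation of permanent arcs with periodic velocity.*

*Proof.* (i) Apply Theorem 2 to $\gamma'I-K$ and to $\gamma'I-LC$. This gives quadratic forms $P_1$ and $P_2$ that decay at a rate greater than $2\gamma'$ along the two diagonal blocks of (4), for $|u_r|\le R$. For $\beta$ large, so does $P_1(\xi)+\beta P_2(e)$ along the whole linear part. The terms $\rho_i$ are absorbed near the origin. If $G$ is compact, Theorem 1 (Lyapunov's theorem if $G$ is abelian) gives $\operatorname{ad}$-invariant forms, and $u_r$ drops out of the computation.

(ii) Take a destabilizable $M$ with $\alpha(M)<0$. Choose $K=-M$ and $LC=I$, or $K=I$ and $LC=-M$. For a suitable periodic piecewise constant $u_r$, the period map of (4) is smooth and its differential has an eigenvalue outside the unit circle. Hence the origin is unstable. ∎

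Notice that the triangular form of (4) matters. The diagonal action of $\mathfrak{so}(3)$ on the pair $(\xi,e)$ is not spherical, so the test would not be valid for an arbitrary coupling of the two errors.

## 4. Example: position and heading of a hovering robot

Take $G=SE(2)\times\mathbb R$. Order the tracking errors as altitude, forward position, lateral position and heading. Choose $LC=I$ and
$$K=\begin{pmatrix}3&-2&0&0\\2&-1&0&0\\0&0&3&0\\0&0&0&1\end{pmatrix}.$$
The matrix $-K-\operatorname{ad}_{u_r}$ is block triangular, with heading eigenvalue $-1$. If $\omega$ is the reference yaw rate, the position block is
$$\begin{pmatrix}-3&2&0\\-2&1&\omega\\0&-\omega&-3\end{pmatrix},$$
with characteristic polynomial $(s+3)\bigl((s+1)^2+\omega^2\bigr)$. So the permanent margin is 1: the loop is stable around every rest point, line, circle and helix.

Now let the reference hover for half a time unit, make a half-turn on the spot, and repeat. As the half-turn becomes instantaneous, the period map on the first two errors tends to
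$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}e^{-1/2}\begin{pmatrix}0&1\\-1&2\end{pmatrix}.$$
Its spectral radius is $e^{-1/2}(1+\sqrt2)\approx1.46$. The closed loop is therefore unstable for every sufficiently fast half-turn.

## 5. Motion groups

A *motion algebra* is a semidirect product $\mathfrak g=\mathfrak k\ltimes W$, where $\mathfrak k$ is a compact Lie algebra acting by skew maps on a vector space $W$, possibly zero. Such an algebra is of type R. Moving fixed vectors into $\mathfrak k$, we assume that $W$ has none except 0. We write $\mathfrak{so}(4)=\mathfrak k_1\oplus\mathfrak k_2$ with $\mathfrak k_i\simeq\mathfrak{so}(3)\simeq\mathfrak{su}(2)$.

**Theorem 4.** *A non-abelian motion algebra is conclusive if and only if it is one of the following thirteen:*

1. *$\mathfrak{se}(2)$ or $\mathfrak{se}(4)$;*
2. *$\mathfrak{so}(3)$, $\mathfrak{se}(3)$ or $\mathfrak{su}(2)\ltimes\mathbb C^2$;*
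3. *one of the six direct sums of two algebras from item 2, repetition allowed;*
4. *$\mathfrak{so}(4)\ltimes(\mathbb R^4\oplus W')$, where $W'$ is $\mathbb R^3$ or $\mathbb C^2$, acted on by $\mathfrak k_1$ only.*

In particular, the only conclusive non-abelian compact algebras are $\mathfrak{so}(3)$ and $\mathfrak{so}(4)$. The group $SE_2(3)=SO(3)\ltimes(\mathbb R^3\oplus\mathbb R^3)$ of inertial navigation is not conclusive.

### 5.1 Condition (a)

Assume (a). The quotient $\mathfrak g/W=\mathfrak k$ is orthogonal, and its generic orbits have codimension equal to its rank. So $\mathfrak k$ is abelian, $\mathfrak{so}(3)$ or $\mathfrak{so}(4)$. If $W\neq0$, it is spherical too.

Let $\mathfrak k$ be abelian. Write $W=W_1\oplus W_2$, where $W_1$ is a plane rotated with weight $\mu\ne0$. The quotient $(\ker\mu\oplus W)/W_2$ is orthogonal with non-zero action, so it has no non-zero fixed vector. Hence $\ker\mu=0$ and $\dim\mathfrak k=1$. Sphericity then gives $\dim W=2$, so $\mathfrak g=\mathfrak{se}(2)$.

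Otherwise $W$ has at most two irreducible summands, and the action is transitive on the sphere of each. A summand on which only one simple factor acts has dimension at most 4, so it is $\mathbb R^3$ or $\mathbb C^2$. A summand on which both act has dimension at most 7, so it is $\mathbb R^4$. Two summands acted on by the same single factor are excluded by dimension. The sum $\mathbb R^4\oplus\mathbb R^4$ is excluded by the invariant $\langle x_1,x_2\rangle$. This leaves the algebras of the list.

Conversely, $W$ is zero or spherical for each listed algebra. In item 4 this holds because the stabilizer of a vector of $\mathbb R^4$ projects onto $\mathfrak k_1$.

Let $\mathfrak i/\mathfrak j$ be an orthogonal quotient of ideals. The action of $W$ on it is nilpotent and skew, hence zero. If the projection of $\mathfrak i$ on $\mathfrak k$ contains a factor $\mathfrak k_i$, then $\mathfrak k_iW\subset[W,\mathfrak i]\subset\mathfrak j$. So $\mathfrak i/\mathfrak j$ is isomorphic to a submodule of $\mathfrak k$, of $W$, or of $\mathfrak k_i\oplus W^{\mathfrak k_i}$, where $W^{\mathfrak k_i}$ is the subspace fixed by $\mathfrak k_i$. For the listed algebras, each of these actions is zero or spherical. Thus (a) holds.

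### 5.2 Condition (b)

Let $\mathfrak g$ be in the list, and let $P_i$ project $\mathfrak g$ on the factor $\mathfrak k_i$. When $\mathfrak k$ is $\mathfrak{so}(2)$ or $\mathfrak{so}(3)$, it is its own single factor. For $a\in\mathfrak k$ and $w\in W$ put $r_a=(I-\operatorname{ad}_a)^{-1}$ and
$$r=(I-\operatorname{ad}_{a+w})^{-1}=r_a+r_a\operatorname{ad}_wr_a .$$

**Lemma 3.** *If $\alpha(M)<\infty$, then $\operatorname{tr}(Mr)$ and $\operatorname{tr}((Mr)^2)$ do not depend on $w$.*

*Proof.* Put $A_t=M+\operatorname{ad}_a+t\operatorname{ad}_w$. The real parts of its eigenvalues are bounded above and have constant sum, so they are bounded. Since $\operatorname{ad}_w^2=0$, the function $\operatorname{tr}A_t^2$ is affine in $t$. It is bounded above, hence constant, and so the imaginary parts are bounded too. The coefficients of the characteristic polynomial of $A_t$ are thus bounded polynomials in $t$, so they are constant.

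Rescaling $a$ and $w$ shows that $\det(I-\epsilon M-\operatorname{ad}_{a+w})$ does not depend on $w$. Neither does $\det(I-\epsilon Mr)$, and the claim follows. ∎

**Lemma 4.** *If $X$ is linear on $\mathfrak g$ and $\operatorname{tr}(Xr)$ does not depend on $w$, then $P_iX(\mathfrak k_iW)=0$ for each $i$.*

*Proof.* Expanding $r$ gives $\operatorname{tr}(X\operatorname{ad}_{a+w}^j)=\operatorname{tr}(X\operatorname{ad}_a^j)$ for all $j$. By the Poincaré–Birkhoff–Witt theorem, powers of elements of $\mathfrak g$ span the enveloping algebra. Since $a+w\mapsto a$ is a homomorphism, it follows that $\operatorname{tr}(X\operatorname{ad}_wY)=0$ for every $Y$ in the unital algebra generated by $\operatorname{ad}\mathfrak k$.

Restricted to $\mathfrak k$, this algebra contains every map $b\mapsto\langle c,b\rangle c'$ with $c,c'\in\mathfrak k_i$. For such a $Y$, the trace equals $\langle c,P_iX[w,c']\rangle$. ∎

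Now let $\alpha(M)<\infty$. We need a chain of $M$-invariant ideals such that $W$ acts trivially on the successive quotients. These quotients are then orthogonal.

*Items 1 and 2.* Here $\mathfrak k_iW=W$ for every $i$. Lemmas 3 and 4 give $MW\subset W$, and $0\subset W\subset\mathfrak g$ is the chain.

*Item 3.* Write $\mathfrak g=\mathfrak g_1\oplus\mathfrak g_2$ with $\mathfrak g_i=\mathfrak k_i\ltimes W_i$, and correspondingly $M=(M_{ij})$ and $r=r_1\oplus r_2$. The lemmas give $M_{ii}W_i\subset W_i$. Hence in
$$\operatorname{tr}((Mr)^2)=\operatorname{tr}((M_{11}r_1)^2)+2\operatorname{tr}(M_{12}r_2M_{21}r_1)+\operatorname{tr}((M_{22}r_2)^2)$$
the outer terms do not depend on $w$. By Lemma 3 neither does the middle term. Lemma 4 for $\mathfrak g_1$ gives $M_{12}r_2M_{21}W_1\subset W_1$.

As $r_2$ varies, the spaces $r_2M_{21}W_1$ span the ideal $U$ of $\mathfrak g_2$ generated by $M_{21}W_1$. This ideal is $0$, $W_2$ or $\mathfrak g_2$, so $M_{22}$ preserves it. Thus $\mathfrak i=W_1\oplus U$ is an $M$-invariant ideal, and $W_1$ acts trivially on $\mathfrak i$ and on $\mathfrak g/\mathfrak i$. Construct $\mathfrak i'$ in the same way from $W_2$. The required chain is
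$$0\subset\mathfrak i\cap\mathfrak i'\subset\mathfrak i\subset\mathfrak i+\mathfrak i'\subset\mathfrak g.$$

*Item 4.* By the lemmas, the only block of $M$ from $W$ to $\mathfrak k$ that can be non-zero is $B:W'\to\mathfrak k_2$. If $B=0$, then $MW\subset W$ and we are done. Assume $B\ne0$. Let $A:\mathfrak k_2\to\mathfrak k_1$ and $D:\mathbb R^4\to W'$ be the corresponding blocks of $M$, and write $a=a_1+a_2$. The term of $\operatorname{tr}((Mr)^2)$ that is linear in $w$ gives
$$\operatorname{tr}(Mr_aM\,r_a\operatorname{ad}_wr_a)=0.\tag{5}$$

For $w\in W'$, equation (5) reads $\operatorname{tr}(Ar_{a_2}B\,r_{a_1}\operatorname{ad}_wr_{a_1})=0$. Lemma 4 for $\mathfrak k_1\ltimes W'$ gives $Ar_{a_2}B=0$ for all $a_2$. Since $\mathfrak k_2$ is irreducible and $B\neq0$, we get $A=0$.

For $w\in\mathbb R^4$, equation (5) reads $\operatorname{tr}(Br_{a_1}D\,r_a\operatorname{ad}_wr_a)=0$. Suppose $D\ne0$. By irreducibility of $W'$, there is a least $j\ge0$ such that $B\operatorname{ad}_{a_1}^jD$ is not identically zero. The terms of degree $j$ in $a_1$ give
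$$\operatorname{tr}(B\operatorname{ad}_{a_1}^jD\,r_{a_2}\operatorname{ad}_wr_{a_2})=0 .$$
This contradicts Lemma 4 for $\mathfrak k_2\ltimes\mathbb R^4\simeq\mathfrak{su}(2)\ltimes\mathbb C^2$. Hence $D=0$, and the required chain is
$$0\subset\mathbb R^4\subset W\oplus\mathfrak k_2\subset\mathfrak g .$$
Theorem 4 now follows from Theorem 2. ∎

### 5.3 Beyond motion groups

For nilpotent algebras (a) is automatic, and (b) may or may not hold.

For a Heisenberg algebra, $\operatorname{ad}_u^2=0$. The proof of Lemma 3 shows that $\alpha(M)<\infty$ implies $\operatorname{tr}(M\operatorname{ad}_u)=0$ for all $u$. This means that $M$ preserves the centre, so the algebra is conclusive. The algebras of type R of dimension at most 3 are the abelian ones, the Heisenberg algebra, $\mathfrak{se}(2)$ and $\mathfrak{so}(3)$. All are conclusive, so the example of Section 4 has minimal dimension.

For the Engel algebra $[X,Y_1]=Y_2$, $[X,Y_2]=Y_3$, define
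$$MX=MY_1=0,\qquad MY_2=Y_1,\qquad MY_3=-Y_2 .$$
A direct computation shows that every $M+\operatorname{ad}_u$ is nilpotent, so $\alpha(M)=0$. The first non-zero member of a chain as in (b) would be the centre $\mathbb RY_3$, which $M$ does not preserve. So this algebra is not conclusive.

## 6. Conclusion

For fully actuated kinematics with constant gains, whether permanent trajectories are the worst case is a property of the Lie algebra. When it holds, as on $SO(3)$, $SE(2)$ and $SE(3)$, an eigenvalue test with a uniform margin gives a local separation principle around all trajectories with bounded velocity. When it fails, some gains pass the test and are destabilized by a concatenation of permanent arcs. The criterion of Theorem 2 covers every algebra of type R, but we have turned it into a complete list only for motion algebras. Making condition (b) explicit for all nilpotent algebras remains open.
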